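# The Penalty Threshold of Asynchronous Proximal ADMM with Slotted Random Stragglers: A Leading-Order Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong's asynchronous proximal ADMM approaches the stationary set of a nonconvex problem when node $k$ uses a penalty of order $L_kT_k^2$, where $L_k$ is its Lipschitz constant and $T_k$ bounds its delay. We show that $\rho_k>L_k(T_k+4)$ suffices, even with loss and reordering, and that no node-wise rule has a smaller leading coefficient.

Our main result concerns random delays. Suppose the slow nodes act once per slot of $M$ master iterations, and their delays, counted in slots, form an arbitrary bounded stationary process. Suppose one further node has no delay and has Lipschitz constant $L_0$. As $M,L_0\to\infty$ with $L_0=o(M)$, the critical total penalty is $(w+o(1))M$, where $w$ is the best constant in an explicit quadratic inequality. The lower bound is a smooth problem in $\mathbb R^4$ that depends on the law of the delays but not on their realization. For one slow node that is refreshed at renewal times, $w$ is given by a weighted Hardy constant. In this regime, an arbitrarily rare long stall can cost almost as much as a stall that always occurs.

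## I. Introduction

We study the problem

$$
\min_{x\in X}\ f(x):=\sum_{k=0}^K g_k(x)+h(x), \tag{1}
$$

in which node $k$ holds a smooth, possibly nonconvex function $g_k$, and a master holds the convex function $h$ and the convex set $X$. Hong [1] proposed the asynchronous proximal ADMM (Async-PADMM) for (1). Its master never waits for a particular node, and messages may be late, lost or reordered.

The convergence theorem of [1] requires, among other things, $\rho_k>7L_k$ and $\rho_k>L_kT_k^2$. The effective stepsize is $1/\sum_k\rho_k$, so a single slow node can make it very small. A remark in [1, Section III] suggests that, for random delays with finite support, the bounds can be made to depend on statistical properties of the delays. It does not say which properties matter or how much can be gained.

Later work provides many sufficient conditions for related methods. Chang et al. [2] treat an asynchronous ADMM with exact local minimization and bounded delays. For the nonconvex proximal incremental aggregated gradient method (PIAG), Sun et al. [3] allow any stepsize below $2/((2T+1)L)$, where $T=\max_kT_k$ and $L=\sum_kL_k$. Wu et al. [4] adapt the stepsize to the observed delays. For asynchronous coordinate updates, [5]–[7] give stepsizes in terms of moments or tails of the delay distribution.

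The converse results that we know use a prescribed delay sequence. Examples are the sharpness of the scalar $3/2$-theorem [8] and the divergent quadratic in [4]. Random delays pose a further difficulty, because the objective must be fixed before the delays are drawn.

In this paper we show that the elementary descent argument can be exact for random delays. That argument bounds the increase of $f$ caused by stale gradients by a quadratic form in the step lengths. It appears wasteful, since it allows the step lengths to react to past delays in the worst possible way. We construct a fixed objective that makes the iterates react in just that way.

The result is the leading term of the critical penalty for every bounded stationary process of slotted delays, provided the network also contains a delay-free node with a sufficiently large Lipschitz constant. The delays may be dependent across time and across nodes. We are not aware of an earlier converse of this kind for Async-PADMM or PIAG.

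## II. The ADMM-Based Framework

### A. Preliminary

Let $t(k)\le t$ be the index of the iterate at which the gradient of node $k$ used in iteration $t$ was evaluated. We call the collection of these time stamps the *schedule*. Async-PADMM performs

$$
\begin{aligned}
x^{t+1}&=\arg\min_{x\in X}\ h(x)+\sum_k\Big(\langle y_k^t,x_k^t-x\rangle+\frac{\rho_k}{2}\|x_k^t-x\|^2\Big),\\
x_k^{t+1}&=x^{t+1}-\rho_k^{-1}\big(\nabla g_k(x^{[t+1](k)})+y_k^t\big),\\
y_k^{t+1}&=y_k^t+\rho_k(x_k^{t+1}-x^{t+1}).
\end{aligned}
$$

Throughout, we initialize with $x_k^0=x^0\in X$ and $y_k^0=-\nabla g_k(x^0)$, and we put $x^s=x^0$ for $s<0$. Write

$$
\rho=\sum_k\rho_k,\qquad g=\sum_kg_k,\qquad G^t=\sum_k\nabla g_k(x^{t(k)}),\qquad v_t=x^{t+1}-x^t,
$$

and set $G^{-1}=G^0$. The last two updates give $y_k^t=-\nabla g_k(x^{t(k)})$ and $\rho_k(x_k^t-x^t)=y_k^t-y_k^{t-1}$. Let $H$ be $h$ plus the indicator function of $X$. The first update is then equivalent to

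$$
s_t:=-\rho v_t-2G^t+G^{t-1}\in\partial H(x^{t+1}). \tag{2}
$$

Thus the sequence $x^t$ depends on the penalties only through their sum $\rho$. Recursion (2) is a delayed form of the forward-reflected-backward method [9].

We say that a run *converges* if $x_k^t-x^t\to0$ for every $k$ and the distance from $x^t$ to the stationary set of (1) tends to zero.

### B. The Delay Model

The first assumption contains the problem and delay conditions of [1].

**Assumption A.**

- A1. Each $\nabla g_k$ is $L_k$-Lipschitz, with $L_k>0$. The function $h$ is finite and convex, and $X$ is convex and compact. We write $L=\sum_kL_k$.
- A2. There are constants $T_k$ with $0\le t-t(k)\le T_k$ for all $t$.

Consider a random schedule. A *strategy* is a sequence $a_0,\dots,a_{N-1}\ge0$ in which $a_t$ is a function of the time stamps up to iteration $t$. Put $a_s=0$ for $s<0$, and define

$$
W_N(a)=\sum_{t<N}a_t\sum_kL_k\Big(\frac{a_t}{2}+\sum_{s=t(k)}^{t-1}a_s\Big),
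\qquad
\mathcal W=\sup_{N,a}\frac{\mathbb E\,W_N(a)}{\mathbb E\sum_{t<N}a_t^2}. \tag{3}
$$

We call $\mathcal W$ the *work constant* of the schedule. Under Assumption A it is at most $\sum_kL_k(T_k+\frac12)$.

The second assumption describes a master that is $M$ times faster than the clock of the slow nodes.

**Assumption B.** Node $0$ has no delay, so $t(0)=t$. For $k=1,\dots,K$,

$$
t(k)=(j-d_{k,j})M\qquad\text{when } jM\le t<(j+1)M.
$$

The vectors $d_j=(d_{1,j},\dots,d_{K,j})\in\{0,\dots,m\}^K$ form a stationary process whose law does not depend on $M$.

Under Assumption B, let $w$ be the work constant of the slow nodes, with time counted in slots:

$$
w=\sup_{N,a}\frac{\mathbb E\sum_{j<N}a_j\sum_{k\ge1}L_k\big(\frac12a_j+\sum_{i=j-d_{k,j}}^{j-1}a_i\big)}{\mathbb E\sum_{j<N}a_j^2},
\qquad a_j=a_j(d_0,\dots,d_j)\ge0. \tag{4}
$$

It depends on neither $M$ nor $L_0$.

**Remark II.1** *(On the Delay-Free Node).* By (2), node $0$ may be replaced by several delay-free nodes that share $g_0$ equally. A large $L_0$ therefore describes a few stragglers among many punctual nodes of comparable smoothness. The experiments in [1] include a network with one straggler among ten nodes.

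## III. Convergence Analysis

We begin with the sufficient conditions. Assumption A is in force throughout this section.

**Lemma III.1.** *If $\sum_t\|v_t\|^2<\infty$, then the run converges.*

**Proof.** Since $v_t\to0$ and the delays are bounded, $x^{t(k)}-x^t\to0$. Hence $y_k^t-y_k^{t-1}\to0$, which gives $x_k^t-x^t\to0$. By (2), also $s_t+\nabla g(x^{t+1})\to0$. The graph of $\partial H$ is closed, so every limit point is stationary. Compactness of $X$ finishes the proof. ∎

The next lemma is the usual descent estimate for delayed gradients, as in [3], with one extra term caused by the dual update.

**Lemma III.2.** *Let $a_t=\|v_t\|$. For $t\ge1$, let $J_{k,t}$ be the length of the path of iterates between the indices $[t-1](k)$ and $t(k)$, and let $J_{k,0}=0$. Then*

$$
f(x^N)-f(x^0)\le-\rho\sum_{t<N}a_t^2+W_N(a)+\sum_{t<N}a_t\sum_kL_kJ_{k,t}. \tag{5}
$$

**Proof.** Convexity gives $H(x^{t+1})-H(x^t)\le\langle s_t,v_t\rangle$. Smoothness gives

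$$
g_k(x^{t+1})-g_k(x^t)\le\langle\nabla g_k(x^{t(k)}),v_t\rangle+L_ka_t\Big(\frac{a_t}{2}+\sum_{s=t(k)}^{t-1}a_s\Big).
$$

Add these inequalities, use (2) and $\|G^t-G^{t-1}\|\le\sum_kL_kJ_{k,t}$, and sum over $t$. ∎

Under arbitrary reordering, the last term of (5) can be as large as the middle one. We avoid this loss by measuring descent along an averaged sequence, in the spirit of the multipliers of Zames and Falb [10].

**Lemma III.3.** *If $\sigma:=\rho-\sum_kL_k(T_k+4)>0$, then for every schedule*

$$
\sum_t\|v_t\|^2\le\frac{25}{\sigma}\Big(f(x^0)-\min_Xf\Big).
$$

**Proof.** Put $\bar x^t=x^0$ for $t\le0$. Define $\bar x^{t+1}=\frac23\bar x^t+\frac13x^{t+1}$ and $b_t=\bar x^{t+1}-\bar x^t$. Then

$$
x^t=\bar x^t+2b_{t-1},\qquad v_t=3b_t-2b_{t-1}.
$$

By convexity,

$$
H(\bar x^{t+1})-H(\bar x^t)\le\tfrac13\big(H(x^{t+1})-H(\bar x^t)\big)\le\langle s_t,b_t\rangle.
$$

Let $e_t=G^t-\nabla g(\bar x^t)$, so that $e_{-1}=0$. Smoothness of $g$ and (2) give

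$$
f(\bar x^{t+1})-f(\bar x^t)\le-\rho\langle v_t,b_t\rangle-\langle2e_t-e_{t-1},b_t\rangle+L\|b_{t-1}\|\|b_t\|+\tfrac L2\|b_t\|^2. \tag{6}
$$

Fix $N$. Let $c_t=b_t$ for $0\le t<N$ and $c_t=0$ otherwise. Put $B=\sum_t\|c_t\|^2$ and $D=\sum_t\|c_t-c_{t-1}\|^2$, with both sums over all integers. Expanding squares gives

$$
\sum_{t<N}\langle v_t,b_t\rangle=B+D,\qquad \sum_t\|2c_t-c_{t+1}\|^2=B+2D.
$$

Next, $x^{t(k)}-\bar x^t=2b_{t(k)-1}-\sum_{s=t(k)}^{t-1}b_s$. By the Cauchy–Schwarz inequality,

$$
\|x^{t(k)}-\bar x^t\|^2\le(T_k+4)\sum_{s=t-T_k-1}^{t-1}\|b_s\|^2.
$$

Since $(T_k+4)(T_k+1)\le(T_k+\frac52)^2$, we obtain $\sum_{t<N}\|e_t\|^2\le\Sigma^2B$, where $\Sigma=\sum_kL_k(T_k+\frac52)$. Therefore

$$
\Big|\sum_{t<N}\langle2e_t-e_{t-1},b_t\rangle\Big|
=\Big|\sum_{t<N}\langle e_t,2c_t-c_{t+1}\rangle\Big|
\le\Sigma\sqrt{B(B+2D)}\le\Sigma(B+D).
$$

Summing (6) now yields

$$
f(\bar x^N)-f(x^0)\le-(\rho-\Sigma)(B+D)+\tfrac32LB\le-\sigma B.
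$$

Finally, $\bar x^N\in X$ and $\sum_{t<N}\|v_t\|^2\le25B$. ∎

**Theorem III.1.** *Suppose Assumption A holds.*

1. *If $\rho>\sum_kL_k(T_k+4)$, the run converges for every schedule.*
2. *If the schedule is random, each $t(k)$ is nondecreasing in $t$, and $\rho>\mathcal W+\sqrt{2L\mathcal W}$, the run converges almost surely.*
3. *If Assumption B holds and*
$$
\rho>wM+(m+1)\sqrt M\sum_{k\ge1}L_k+\tfrac32L_0,
$$
*the run converges almost surely.*

**Proof.** Part 1 follows from Lemmas III.1 and III.3.

For the other parts, note that $a_t=\|v_t\|$ is a strategy, and put $A=\mathbb E\sum_{t<N}a_t^2$. It suffices to bound the expectation of the last two terms of (5) by $\rho'A$ for some $\rho'<\rho$. Then $A$ is bounded uniformly in $N$, and Lemma III.1 applies almost surely.

For Part 2, fix $k$. The integer intervals $I_t=\big[[t-1](k),\,t(k)\big)$ are disjoint. Every nonnegative $r\in I_t$ satisfies $r\le t-1$, hence $r(k)\le\min I_t$. Consequently

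$$
\tfrac12J_{k,t}^2\le\sum_{r\in I_t,\ r\ge0}a_r\Big(\frac{a_r}{2}+\sum_{s=r(k)}^{r-1}a_s\Big).
$$

It follows that

$$
\sum_{t<N}\Big(\sum_kL_kJ_{k,t}\Big)^2\le L\sum_kL_k\sum_{t<N}J_{k,t}^2\le2L\,W_N(a).
$$

By the Cauchy–Schwarz inequality we may take $\rho'=\mathcal W+\sqrt{2L\mathcal W}$.

For Part 3, let $A_j$ be the sum of the $a_t$ over slot $j$. It is a function of $d_0,\dots,d_j$. The expected contribution of the slow nodes to $W_N(a)$ is exactly the numerator of (4) for the strategy $(A_j)$. Since $\sum_jA_j^2\le M\sum_ta_t^2$, this contribution is at most $wMA$.

For $k\ge1$, the length $J_{k,t}$ vanishes except at the start of a slot, where it is at most the path length over the preceding $m+1$ slots. Thus $\sum_tJ_{k,t}^2\le(m+1)^2M\sum_ta_t^2$. Node $k$ therefore contributes at most $(m+1)\sqrt M\,L_kA$ to the last term of (5). Node $0$ contributes at most $\frac32L_0A$ to the two terms together. ∎

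**Remark III.1** *(Comparison with [1]).* We have $T+4\le\max\{7,T^2\}$ for every integer $T\ge0$. Hence Assumption A3 of [1] always implies the condition in Part 1.

## IV. A Matching Counterexample

### A. The Setup

Suppose Assumption B holds, and fix $0<\alpha<w$. We construct a problem on which the penalty $\rho=\alpha M$ fails. Multiplying all functions and $\rho$ by one constant leaves the iterates unchanged, so we assume $\sum_{k\ge1}L_k=1$. We identify $\mathbb R^2$ with $\mathbb C$ and regard it as the first factor of $\mathbb R^4=\mathbb C\times\mathbb C$.

The slow nodes will hold multiples of a function close to $\frac12|z|^2$. During a slot their stored gradients add up to a constant vector $U$. If $g_0$ vanished, the iterate would move by about $-U/\alpha$ during the slot. We use $g_0$ to steer it along a different curve without doing any net work. This allows any displacement $\Delta$ with

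$$
\alpha|\Delta|^2+\langle U,\Delta\rangle<0.
$$

Different directions of $U$ send the iterate onto different curves. In this way a fixed function can respond to the delays.

We first describe the desired positions at slot boundaries. They wind around the origin, as the heavy-ball cycles of Goujaud, Taylor and Dieuleveut [11] do. Here, however, the route is random, and it needs infinitely many scales to survive long runs of unfavorable delays.

**Lemma IV.1.** *There are weights $\ell_k\in(0,L_k)$, a number $\Lambda>1$, and a rule assigning points $P_0,P_1,\ldots\in\mathbb C$ to every delay sequence, with $P_0$ fixed, that have the following properties. Put $P_i=P_0$ for $i<0$ and*

$$
U_j=\sum_{k\ge1}\ell_kP_{j-d_{k,j}}.
$$

*Call every possible $P_j$ a vertex, and every possible triple $(P_j,U_j,P_{j+1})$ an edge.*

1. *The vertices form a bounded set, and none lies on a coordinate axis. Every edge is $\Lambda^p$ times one of finitely many model edges $(P,U,P')$ with $|P|=1$. We call the integer $p$ its level.*
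2. *Every edge satisfies $|P'-P|\le|P|/10$, $|U-P|\le|P|/10$, and*
$$
\alpha|P'-P|^2+\langle U,P'-P\rangle<0. \tag{7}
$$
3. *Distinct edges with the same first vertex, or with the same last vertex, have nonparallel vectors $U$.*
4. *With positive probability, $|P_j|\ge1$ for infinitely many $j$. The probability is one if $(d_j)$ is ergodic under the $N$-step shift for infinitely many $N$.*

**Proof.** *Step 1: a profitable block.* By (4), there is a strategy $a_0,\dots,a_{N-1}$ with $\mathbb E\sum_{j<N}\Gamma_j>0$, where

$$
\Gamma_j=a_j\sum_{k\ge1}L_k\Big(\frac{a_j}{2}+\sum_{i=j-d_{k,j}}^{j-1}a_i\Big)-\alpha a_j^2.
$$

Append zeros so that $N>m$. In the last case of property 4, also arrange that the $N$-step shift is ergodic.

The strategy consists of finitely many numbers. Approximate them by rationals and rescale, so that they become nonnegative integers with $\mathbb E\sum_{j<N}\Gamma_j>N$. The integers $r_j=\lceil\Gamma_j\rceil-1$ then satisfy

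$$
r_j<\Gamma_j,\qquad \mathbb E\sum_{j<N}r_j>0. \tag{8}
$$

*Step 2: the walk.* Replace $d_{k,j}$ by $\min\{d_{k,j},j\}$. This does not change the formula for $U_j$, and it affects only the first $m$ slots. Divide the slots into consecutive blocks of length $N$. Let $\epsilon=2\pi/n$, where $n$ is a large multiple of four, and put $\Lambda=e^{\epsilon^2}$. Define

$$
z_0=1,\qquad z_{j+1}=z_j\exp(\mathrm i\epsilon a_j+\epsilon^2r_j).
$$

A block is *active* if $|z|<1$ at its start. In an active block, $(a_j,r_j)$ is given by Step 1, applied to the delays of that block. In any other block, $(a_j,r_j)=(0,-1)$. The modulus grows by at most a fixed factor in an active block and decreases in every other block. Hence $|z_j|$ is uniformly bounded.

The stale points satisfy $z_{j-d_{k,j}}/z_j=1-\mathrm i\epsilon S_{k,j}+O(\epsilon^2)$, where $S_{k,j}=\sum_{i=j-d_{k,j}}^{j-1}a_i$. Also,

$$
z_{j+1}/z_j-1=\mathrm i\epsilon a_j+\epsilon^2(r_j-a_j^2/2)+O(\epsilon^3).
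$$

Evaluate the left side of (7) with $z$ in place of $P$ and $L_k$ in place of $\ell_k$. After division by $|z_j|^2$, it equals

$$
\epsilon^2\Big[\alpha a_j^2+r_j-a_j\sum_{k\ge1}L_k\Big(\frac{a_j}{2}+S_{k,j}\Big)\Big]+O(\epsilon^3).
$$

In an active block the bracket is at most $r_j-\Gamma_j<0$, because terms of $S_{k,j}$ from the previous block are nonnegative. In any other block it equals $-1$. There are finitely many cases, so for small $\epsilon$ all three inequalities of property 2 hold strictly. Fix such an $\epsilon$.

*Step 3: labels.* Let the *record* of slot $j$ consist of $d_j$ and a bit saying whether its block is active. Records at negative times are blank. Let the *label* $\lambda_j$ consist of $j\bmod N$ and the records of slots $j-N,\dots,j-1$. There are finitely many labels, and $\lambda_{j+1}$ determines $z_{j+1}/z_j$.

Assign distinct small angles $\vartheta(\lambda)\in(0,\epsilon)$ to the labels, and set

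$$
P_j=z_je^{\mathrm i\vartheta(\lambda_j)}.
$$

Both $\arg z_j$ and $\pi/2$ are multiples of $\epsilon$. Thus no vertex lies on an axis, and parallel vertices have equal labels. In particular, $P_j$ determines $\lambda_j$ and $z_j$.

Suppose two $K$-tuples of vertices $(Q_k)$ and $(Q_k')$ have different labels in some position $k$. Then

$$
\det\Big(\sum_k\ell_kQ_k,\ \sum_k\ell_kQ_k'\Big)
$$

is a nonzero polynomial in $\ell$, since the coefficient of $\ell_k^2$ is nonzero. Choose $\ell$ outside the countably many resulting zero sets, with each $\ell_k$ slightly below $L_k$. If the angles and the differences $L_k-\ell_k$ are small enough, property 2 persists. Property 1 follows because $|z_j|$ is a power of $\Lambda$, while the arguments, labels and multipliers range over finite sets.

*Step 4: property 3.* By the choice of $\ell$, the direction of $U_j$ determines every label $\lambda_{j-d_{k,j}}$. Observe also that two labels at a known distance of at most $N$ slots determine all labels between them, and hence all intervening multipliers.

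Suppose first that $P_j$ and the direction of $U_j$ are given. The counters in the labels determine $d_j$, because $m<N$. Whether slot $j$ is active can be read from $|z_j|$ or from $\lambda_j$. This determines $P_{j+1}$. The observation above then determines each $P_{j-d_{k,j}}$, and so $U_j$.

Suppose instead that $P_{j+1}$ and the direction of $U_j$ are given. The label $\lambda_{j+1}$ contains $d_j$. Applying the observation to $\lambda_{j-d_{k,j}}$ and $\lambda_{j+1}$ recovers $P_j$ and $U_j$. In both cases the edge is determined.

*Step 5: property 4.* Let $Y_b$ be the value that $\sum r_j$ would take over block $b$ if that block were active. For $b\ge1$, it is a fixed bounded function of the delays in the block. By Birkhoff's ergodic theorem and (8), the averages of the $Y_b$ converge almost surely to a limit with positive mean. The limit is therefore positive with positive probability, and almost surely if the $N$-step shift is ergodic.

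On that event the blocks cannot all be active from some point on, since $\log|z|$ would then tend to $+\infty$. Hence infinitely many blocks start with $|P_j|\ge1$. ∎

Next we realize this walk exactly as a run of the algorithm. The Lipschitz constant of $\nabla g_0$ must not grow with $M$.

**Lemma IV.2.** *There are constants $C$ and $M_0$ with the following property. For every $M\ge M_0$, there is an instance of (1) in $\mathbb R^4$, with $h=0$ and $X$ a ball, and a starting point, such that:*

- *for $k\ge1$, the function $g_k$ is convex and $\nabla g_k$ is $L_k$-Lipschitz;*
- *$\nabla g_0$ is $C$-Lipschitz;*
- *for $\rho=\alpha M$ and every delay sequence, the iterates stay at distance at least one from the boundary of $X$, and*
$$
\nabla f(x^{jM})=\Big(\sum_{k\ge1}\ell_k\Big)P_j\qquad\text{for all }j\ge0. \tag{9}
$$

**Proof.** *Step 1: the slow nodes.* By property 1, the absolute values of the coordinates of all vertices lie in a set $\mathcal S\subset(0,\infty)$ that is a finite union of two-sided geometric progressions with ratio $\Lambda$.

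Fix a small $\eta>0$ and define an odd function $\psi$ as follows. Between consecutive points $s<s'$ of $\mathcal S$, it equals $s$ on the first fraction $\eta$ of the interval, equals $s'$ on the last fraction $\eta$, and is linear in between. Then $\psi$ is nondecreasing and $(1-2\eta)^{-1}$-Lipschitz. For $x=(z,z')\in\mathbb C\times\mathbb C$, put

$$
g_k(x)=\ell_k\Big(\int_0^{\operatorname{Re}z}\psi+\int_0^{\operatorname{Im}z}\psi\Big),\qquad k\ge1.
$$

These functions are convex, and their gradients are $L_k$-Lipschitz when $\eta$ is small. There is $c_0>0$ such that, for every vertex $P$,

$$
\nabla g_k(x)=\ell_kP\qquad\text{whenever }\|x-P\|\le c_0|P|. \tag{10}
$$

*Step 2: a curve for each model edge.* Fix a model edge $(P,U,P')$ and a small $\delta>0$, the same for all model edges. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one outside $(\delta,1-\delta)$ and to zero on $[2\delta,1-2\delta]$. Define a planar curve by

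$$
\gamma(0)=P,\qquad \dot\gamma=-\chi U/\alpha+(1-\chi)V,
$$

where the constant vector $V$ is chosen so that $\gamma(1)=P'$.

As $\delta\to0$, we have $V\to P'-P$ and $\int_0^1|\dot\gamma|^2\to|P'-P|^2$. By property 2, for small $\delta$ the function $\langle U,\dot\gamma\rangle$ is bounded above by a negative constant, $\frac12\le|\gamma|\le2$ on $[0,1]$, and

$$
I:=-\alpha\int_0^1|\dot\gamma|^2-\langle U,P'-P\rangle>0.
$$

Let $\beta$ be a smooth function that is positive on $(\delta,1-\delta)$ and zero elsewhere. For a unit vector $\nu\in\mathbb C$ and a number $\kappa>0$, set

$$
\begin{aligned}
u(s)&=\big(\gamma(s),\ \kappa\beta(s)\nu\big),\\
\xi(s)&=2u(s)-u(s-1/M),\\
q(s)&=-\alpha M\big(u(s+1/M)-u(s)\big)-U.
\end{aligned} \tag{11}
$$

The iterates will lie on $\xi$, and $q$ will be the gradient of $g_0$ there. Note that $q$ vanishes outside $[\delta-1/M,\,1-\delta]$.

The two factors of $\mathbb R^4$ are orthogonal, so

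$$
\int_{\mathbb R}\langle q,\dot\xi\rangle=I_M-\kappa^2I'_M,
\qquad I_M\to I,\qquad I'_M\to\alpha\int\dot\beta^2>0 .
$$

For large $M$, choose $\kappa=\kappa_M$ to make this integral zero. Then $\kappa_M$ has a positive limit. As $M\to\infty$, the curves $u$ and $\xi$ converge to a curve $u_\infty$, and $q$ converges to $-\alpha\dot u_\infty-U$. The convergence is uniform, together with all derivatives.

*Step 3: a potential for each curve.* For large $M$, the derivative of $s\mapsto\langle U,\xi(s)\rangle$ is bounded above by a negative constant independent of $M$. The equation $\langle U,\xi(\theta)\rangle=\langle U,x\rangle$ therefore defines a smooth function $\theta=\theta(x)$ on $\mathbb R^4$. Put

$$
\phi(x)=\int_{-\infty}^{\theta}\langle q,\dot\xi\rangle+\langle q(\theta),x-\xi(\theta)\rangle.
$$

Differentiating gives $\nabla\phi(x)=q(\theta)+\langle\dot q(\theta),x-\xi(\theta)\rangle\nabla\theta$. In particular,

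$$
\nabla\phi(\xi(s))=q(s). \tag{12}
$$

By the choice of $\kappa_M$, the function $\phi$ vanishes wherever $\theta\notin[\delta-1/M,\,1-\delta]$. On each bounded set, its $C^2$ norm is bounded independently of $M$.

For an edge of level $p$, multiply $u$, $\xi$ and $q$ by $\Lambda^p$ and use the potential $\Lambda^{2p}\phi(\Lambda^{-p}x)$. This preserves (11), (12) and the bound on the Hessian.

*Step 4: separating the curves.* Choose $p_0$ with $\Lambda^{p_0}\ge8$. Assign a different unit vector $\nu$ to each pair consisting of a model edge and a residue of $p$ modulo $p_0$. For each edge, call $u_\infty([0,1])$ its *track* and $u_\infty([\delta,1-\delta])$ its *core*. We claim that a core meets no other track.

If two levels differ by at least $p_0$, the bound $\frac12\le|\gamma|\le2$ separates the tracks by at least one quarter of the larger scale. Otherwise, two distinct edges have different vectors $\nu$, so their tracks can meet only in the plane $\mathbb C\times\{0\}$.

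A track meets this plane in the two segments

$$
[P,\ P-\delta U/\alpha]\qquad\text{and}\qquad[P',\ P'+\delta U/\alpha].
$$

Its core contains only the two endpoints that are not vertices. By property 1, segments at different vertices are disjoint when $\delta$ is small. At a common vertex, two outgoing segments, or two incoming segments, meet only at that vertex by property 3. An outgoing and an incoming segment point into opposite half-planes by property 2. This proves the claim.

Pairs of edges whose levels differ by less than $p_0$ fall into finitely many classes under dilation by $\Lambda^{p_0}$. Hence there is $c>0$, independent of $M$, such that a core of level $p$ has distance at least $3c\Lambda^{\max\{p,p'\}}$ from every other track of level $p'$.

*Step 5: the delay-free node.* Multiply the potential of each edge by a smooth cutoff that equals one near its core and is supported within distance $c\Lambda^p$ of the core. Take these cutoffs to be dilates of finitely many functions that do not depend on $M$. Let $g_0$ be the sum of the products over all edges.

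The summands have disjoint compact supports, and their Hessians are bounded by a constant $C$ independent of $M$. Every finite partial sum therefore has a $C$-Lipschitz gradient. The levels are bounded above, and each level contains a bounded number of edges. The series thus converges in $C^1$, and $\nabla g_0$ is $C$-Lipschitz.

For large $M$, each curve $\xi([0,1])$ of level $p$ lies within $c\Lambda^p$ of its track, so it misses the supports of all other summands. If $s\in[\delta-1/M,\,1-\delta]$, its own cutoff equals one near $\xi(s)$. For all other $s$, its own potential vanishes near $\xi(s)$ and $q(s)=0$. Thus (12) gives

$$
\nabla g_0(\xi(s))=q(s)\qquad\text{for every edge and all }s\in[0,1]. \tag{13}
$$

Let $X$ be a ball that contains all these curves with a margin of one.

*Step 6: the run.* Fix a delay sequence, and let $u_j,\xi_j,q_j$ belong to its $j$th edge. For an integer $t=(j+s)M$ with $0\le s\le1$, put $u^t=u_j(s)$. This is consistent at slot boundaries, where $u^{jM}=P_j$. Put $u^{-1}=P_0+U_0/\rho$, and start from $x^0=P_0-U_0/\rho=\xi_0(0)$. This point does not depend on the delays.

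We show by induction that

$$
x^t=2u^t-u^{t-1},\qquad G^t=\rho(u^t-u^{t+1}). \tag{14}
$$

The first identity holds at $t=0$. By (10) and (13), the second holds at $t=-1$, since $G^{-1}=G^0=U_0$.

Assume the first identity up to time $t$ and the second up to time $t-1$, where $t=(j+s)M$ and $0\le s<1$. For $1\le i\le j$ we have $x^{iM}=P_i-U_{i-1}/(\alpha M)$. For large $M$, (10) shows that the stored gradients of the slow nodes sum to $U_j$.

If $s>0$, then $x^t=\xi_j(s)$, so $\nabla g_0(x^t)=q_j(s)$. If $s=0$ and $j\ge1$, then $x^t=\xi_{j-1}(1)$, so $\nabla g_0(x^t)=0=q_j(0)$. The same holds at $t=0$. In every case $G^t=U_j+q_j(s)$, which by (11) is the second identity at time $t$.

The unconstrained update is then

$$
x^t-\frac{2G^t-G^{t-1}}{\rho}=2u^{t+1}-u^t.
$$

This point is interior to $X$, so by (2) it equals $x^{t+1}$. This proves (14). At slot boundaries $\nabla g_0$ vanishes, and (10) gives (9). ∎

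### B. The Results

**Theorem IV.1.** *Suppose Assumption B holds, and let $0<\alpha<w$. There are constants $C$ and $M_0$, depending only on $\alpha$, on $L_1,\dots,L_K$ and on the law of $(d_j)$, with the following property.*

*Whenever $L_0\ge C$, $M\ge M_0$ and $\rho\le\alpha M$, there are an instance in $\mathbb R^4$ satisfying A1 and a starting point for which, with positive probability, $x^t$ does not approach the stationary set. In this instance $h=0$ and $g_1,\dots,g_K$ are convex.*

*The probability is one if $(d_j)$ is ergodic under the $N$-step shift for infinitely many $N$. This includes every function of an irreducible stationary finite-state Markov chain.*

**Proof.** First let $\rho=\alpha M$, and take the instance of Lemma IV.2. By (9) and property 4 of Lemma IV.1, with the stated probability we have $\|\nabla f(x^t)\|\ge\sum_k\ell_k$ infinitely often. The gradient is Lipschitz, and the iterates stay away from the boundary of $X$. These iterates therefore stay a fixed distance from the stationary set.

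For $\rho<\alpha M$, multiply every $g_k$ by $\rho/(\alpha M)$. This reproduces the same iterates and does not increase any Lipschitz constant. Finally, an irreducible finite chain is ergodic under the $N$-step shift whenever $N$ is coprime to its period. ∎

Let $\rho^\star$ be the supremum of the total penalties for which some instance satisfying A1 fails to converge with positive probability. Theorem III.1(3) and Theorem IV.1 together give the main conclusion.

**Corollary IV.1.** *Suppose Assumption B holds, with $L_1,\dots,L_K$ and the law of $(d_j)$ fixed. If $M\to\infty$, $L_0\to\infty$ and $L_0/M\to0$, then*

$$
\rho^\star=(w+o(1))\,M.
$$

We can now say how far a node-wise condition such as the one in [1] can be relaxed.

**Corollary IV.2.** *Suppose that $\Phi$ is finite and nonnegative, and that the rule $\rho_k>\Phi(L_k,T_k)$ guarantees convergence under Assumption A. Then, for every $L_1>0$,*

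$$
\liminf_{T\to\infty}\frac{\Phi(L_1,T)}{L_1T}\ge1.
$$

*This remains true if the delayed components must be convex and messages must arrive in order. The rule $\Phi(L_k,T_k)=L_k(T_k+4)$ attains the bound.*

**Proof.** Take $K=1$ and $d_j\equiv m$. Long constant strategies in (4) show that $w\ge L_1(m+\frac12)$. With $M=\lfloor(T+1)/(m+1)\rfloor$, all delays are at most $T$.

For every $\alpha<w$ and all large $T$, Theorem IV.1 forces $\Phi(L_1,T)+\Phi(C,0)\ge\alpha M$. The lower limit is therefore at least $(m+\frac12)/(m+1)$, and we let $m\to\infty$. The last claim is Theorem III.1(1). ∎

Next we evaluate $w$ for one slow node with $L_1=1$. Divide the slots into *rounds* by a stationary renewal process with bounded round length $\zeta$. Write $F_i=\mathbb P(\zeta\ge i)$ for those $i\ge1$ with $F_i>0$. For a vector $a\ge0$, put

$$
Z=\sum_{i\le\zeta}a_i,\qquad c(a)=\sum_iF_ia_i^2.
$$

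**Corollary IV.3.**

1. *If the gradient used during a round is evaluated at the start of that round, as with message loss, then*
$$
w=\frac12\max_{c(a)=1}\mathbb EZ^2
=\frac12\,\lambda_{\max}\Big(\sqrt{F_{\max\{i,j\}}/F_{\min\{i,j\}}}\Big)_{i,j}. \tag{15}
$$
2. *If it is evaluated at the start of the previous round, as with a random computing time, then*
$$
w=\max_{c(a)=1}\Big(\tfrac12\mathbb EZ^2+\mathbb EZ\,\sqrt{\mathbb EZ^2}\Big). \tag{16}
$$

**Proof.** In both models, the delays reveal when a new round starts. Conditional on the past at that time, a strategy prescribes a fixed vector $a$ for the round, with expected cost $c(a)$. Let $Z_n$ be the total distance prescribed in round $n$.

In the first model, round $n$ contributes $Z_n^2/2$ to the numerator of (4). This gives the upper bound in (15). The initial incomplete round obeys the same bound: it uses only entries from some index $i_0$ on, and conditioning divides both $\mathbb EZ^2$ and $c(a)$ by $F_{i_0}$. Using a maximizing vector in one complete round gives equality. The eigenvalue formula follows from $\mathbb EZ^2=\sum_{i,j}a_ia_jF_{\max\{i,j\}}$ and the Perron–Frobenius theorem.

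In the second model, round $n$ contributes $Z_n^2/2+Z_{n-1}Z_n$. For $\mu>0$, define

$$
\Theta(\mu)=\max_{c(a)=1}\Big(\big(\tfrac12+\mu\big)\mathbb EZ^2+\frac{(\mathbb EZ)^2}{4\mu}\Big).
$$

Let $\mathbb E_n$ denote conditional expectation at the start of round $n$. Then

$$
Z_{n-1}\,\mathbb E_nZ_n\le\mu Z_{n-1}^2+\frac{(\mathbb E_nZ_n)^2}{4\mu}.
$$

The initial round has no cross term and is treated as before. Summing over rounds gives $w\le\Theta(\mu)$.

The function $\Theta$ is the Perron eigenvalue of a symmetric matrix with positive entries. It is differentiable and tends to infinity at both ends of $(0,\infty)$. At its minimum, the maximizing vector satisfies $\mathbb EZ^2=(\mathbb EZ)^2/(4\mu^2)$. Hence $\min\Theta$ is at most the right side of (16).

For the reverse inequality, let $a$ maximize (16). Use $a$ in the first complete round, and use $aZ_{n-1}/\sqrt{\mathbb EZ^2}$ in each later round $n$. Every complete round then has expected cost one. Each one after the first contributes the right side of (16) in expectation. Let the number of rounds tend to infinity. ∎

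The maximum in (15) is the best constant in a discrete weighted Hardy inequality; see [12] for the classical theory.

**Remark IV.1** *(On Rare Stalls).* In the first model, rounds of constant length $n$ give $w=n/2$. Now let $\zeta=n$ with probability $p>0$ and $\zeta=1$ otherwise. The matrix in (15) contains an all-ones block of order $n-1$, so

$$
w\ge\frac{n-1}{2}\qquad\text{for every }p>0.
$$

Once a round outlasts one slot, it is certain to be long, and the objective exploits this.

It follows that no rule of the form

$$
\rho_k>cL_k\Big(1+\sup_t\big(\mathbb E\,(t-t(k))^r\big)^{1/r}\Big)
$$

guarantees convergence, whatever the constants $c>0$ and $1\le r<\infty$. To see this, choose $n$ and $\alpha$ with $2c<\alpha<(n-1)/2$. For small $p$, the $L^r$ norm of the delay is at most $2M$. For large $M$, the rule then permits a total penalty below $\alpha M$, and Theorem IV.1 gives almost sure failure. So the delay statistics can lower the penalty, as [1] anticipated, but a moment cannot take the place of $T_k$ in a linear node-wise rule.

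**Remark IV.2** *(On PIAG).* PIAG with stepsize $1/\rho$ replaces $2G^t-G^{t-1}$ by $G^t$ in (2). The last term of (5) then disappears, so $\rho>\mathcal W$ suffices. Since $\mathcal W\le L(T+\frac12)$, this contains the stepsize condition of [3] for convex $h$. Lemma IV.2 holds with $\xi=u$ and $x^t=u^t$. Theorem IV.1 and Corollary IV.1 therefore apply to PIAG as well.

## V. Conclusion

Under the assumptions of [1], the best node-wise penalty for Async-PADMM is $L_kT_k$ to leading order. For slotted stationary delays in the regime of Corollary IV.1, the leading term of the critical total penalty is given by the work constant (4). In these settings, no refinement of the convergence proof can lower the leading constant.

The lower bound has limits. It requires slotted arrivals and a delay-free node whose Lipschitz constant exceeds a constant $C$ that we have not estimated. We do not determine the threshold when every node is delayed, when the delayed components are concave, or when random arrivals are not aligned with slots.
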